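# Nearly Boolean Sums of Local Functions Are Local: An FKN Theorem on Graphs with Applications to Pooled GNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which subpopulation Boolean functions a graph neural network (GNN) can approximate by summing the outputs of all its nodes. The answer is a Friedgut–Kalai–Naor (FKN) theorem with diameter in place of degree. If a Boolean function has Fourier weight $\varepsilon$ on node sets of diameter greater than $T$, then it is $11\sqrt\varepsilon$-close to a function of one ball of radius $2T$. Both the radius and the exponent are optimal. At radius $3T$ we obtain the optimal rate $O(\varepsilon/\operatorname{Var}f)$. The constants are absolute, for every graph and every product distribution. The theorems of Rubinstein–Safra and Jendrej–Oleszkiewicz–Wojtaszczyk treat disjoint blocks, which is the case $T=0$. Using Reimer's inequality, we also handle mean absolute error and non-Boolean targets. It follows that one node at depth $4L$ can replace an accurate sum-pooled GNN of depth $L$.

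## I. Introduction

Graph Neural Networks compute node representations by exchanging messages along edges, and they usually answer questions about the whole graph by pooling these representations. Their expressive power is most often measured by the graphs they distinguish [1], [2]. Pal [3] proposed a different measure for fairness-aware learning. A family of protected subpopulations is encoded by a Boolean function $f$ of the indicator vector of a node set, and one asks whether a GNN can represent $f$. Two obstacles are discussed there: high Fourier degree on graphs of bounded degree, and dependence on sets whose nodes are far apart.

The degree argument in [3] concerns the output of one node, which sees one ball. A pooled output sees every node, and on a graph with large degrees it can have very high Fourier degree. This suggests a question: *does summing over all nodes let a GNN approximate Boolean functions that no single node of comparable depth can approximate?*

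We show that it does not. The difficulty is that receptive fields overlap. They cannot be cut into independent blocks, since on an expander every partition into small parts cuts a constant fraction of the edges. We instead reveal the nodes one at a time and study the martingale of the squared output. Section IV proves the main theorem, and Section V treats absolute error and non-Boolean targets. Section VI applies the results to GNNs, and Section VII gives matching examples.

## II. Related Work and Background

### A. Expressive Power of GNNs

The Weisfeiler–Lehman bounds [1], [2] come from the inability of a network to tell nodes apart. With node identifiers and unrestricted messages, a node at depth $L$ can compute any function of its $L$-hop neighborhood [4]. Our bounds hold in this stronger model. We take the setting from [3] but use none of its theorems.

### B. Nearly Linear Boolean Functions

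The FKN theorem [5] says that a Boolean function close to degree one is close to a function of one bit. The closest earlier results are those of Rubinstein and Safra [6] and of Jendrej, Oleszkiewicz and Wojtaszczyk [7]. In the form given in [6], a Boolean function at squared distance $\varepsilon$ from a sum of functions on *disjoint* blocks is $O(\varepsilon/\operatorname{Var}f)$-close to a function of one block. Other extensions change the domain, for example to the Grassmann scheme [8].

For overlapping blocks of at most $k$ uniform bits, one can apply the junta theorems for degree $k$ [9], [10]. Their bounds deteriorate exponentially in $k$, which here can be as large as a ball. We know of no earlier theorem for overlapping blocks with absolute constants.

### C. Martingales and Disjoint Occurrence

Squaring the approximating function is a standard route to FKN [11]. Our stopping-time estimates are classical, and we follow Burkholder [12]. Theorem 4 plays the role that the $L^p$-boundedness of low-degree projections [13] plays for independent blocks. Its use of disjoint occurrence was suggested by the proof of Rudich's conjecture by Kahn, Saks and Smyth [14], which concerns subcubes that nearly partition the cube.

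## III. Preliminaries

Let $V=\{1,\dots,n\}$ be the node set of a graph, numbered arbitrarily. Let $d$ be the shortest-path distance and $B(v,r)$ the closed ball. Sections IV and V hold for any pseudometric $d$.

The features $X_1,\dots,X_n$ are independent. Each takes finitely many values, all with positive probability. *Boolean* means $\{-1,1\}$-valued. The letter $C$ denotes absolute constants, and $C_q$ denotes constants depending only on $q$.

Every real function of $X$ has an orthogonal Efron–Stein decomposition $f=\sum_{S\subseteq V}f_S$ [11, Ch. 8]. The component $f_S$ depends only on $X_S$ and has mean zero in each $X_v$ with $v\in S$. For uniform bits, $f_S=\hat f(S)\chi_S$. The influence of a set $F$ is
$$
\operatorname{Inf}_F(f)=\sum_{S\cap F\ne\emptyset}\|f_S\|_2^2=\big\|f-\mathbb E[f\mid X_{V\setminus F}]\big\|_2^2=\tfrac12\mathbb E\big(f(X)-f(X')\big)^2,
$$
where $X'$ is $X$ with the coordinates in $F$ resampled.

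If $f$ is Boolean, put $m=\mathbb E[f\mid X_{V\setminus F}]$ and $f^*=\operatorname{sgn}m$, with $\operatorname{sgn}0=1$. Then
$$
\Pr[f\ne f^*]=\tfrac12\mathbb E(1-|m|)\le\tfrac12\mathbb E(1-m^2)=\tfrac12\operatorname{Inf}_F(f).\tag{1}
$$

Write $\mathbb E_tf=\mathbb E[f\mid X_1,\dots,X_t]$ and
$$
\Delta_tf=\mathbb E_tf-\mathbb E_{t-1}f=\sum_{\max S=t}f_S,\qquad [f]=\sum_{t=1}^n(\Delta_tf)^2 .
$$
The Huber loss is $\ell(y)=y^2$ for $|y|\le1$ and $\ell(y)=2|y|-1$ otherwise. It is convex and differentiable, and $\ell(y)\le\min(y^2,2|y|)$. Stopping times take values in $\{0,\dots,n,\infty\}$.

**Lemma 1.**

1. *For any $h$, let $\tau$ be the first $t\ge0$ with $|\mathbb E_th|>1$. Then both $\Pr[\tau<\infty]$ and $\mathbb E\sum_{t<\tau}(\Delta_th)^2$ are at most $\mathbb E\ell(h)$.*
2. *If $|f|\le1$, then $\mathbb E\sum_{t\ge\tau}(\Delta_tf)^2\le5\Pr[\tau<\infty]$ for every stopping time $\tau$. Moreover, $\Pr\big[[f]>10k\big]\le2^{-k}$ for integers $k\ge0$.*

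*Proof.* **Part 1.** Put $h_t=\mathbb E_th$. Jensen's inequality gives $\mathbb E[\ell(h)\mathbf 1_{\tau=t}]\ge\Pr[\tau=t]$, which proves the first bound. The quantities
$$\ell(h_t)-\ell(h_{t-1})-\ell'(h_{t-1})\Delta_th$$
are nonnegative, and they equal $(\Delta_th)^2$ when $t<\tau$. Their expected sum is $\mathbb E\ell(h)-\ell(\mathbb Eh)$, which proves the second.

**Part 2.** The term $t=\tau$ is at most 4. Given the history up to $\tau$, the expected sum of the later terms is a conditional variance of $f$, so it is at most 1.

Now let $\tau$ be the first time the partial sum of $[f]$ exceeds $10k$. If $[f]>10(k+1)$, the terms with $t\ge\tau$ sum to more than 10. Markov's inequality gives $\Pr[[f]>10(k+1)]\le\frac12\Pr[[f]>10k]$. ∎

Section V also uses three published inequalities. In the first two, $1<p<\infty$.

- **Burkholder [12].** $\|h-\mathbb Eh\|_p\le C_p\|[h]^{1/2}\|_p$.
- **Stein [15].** For any functions $u_t$, $\big\|(\sum_t(\mathbb E_{t-1}u_t)^2)^{1/2}\big\|_p\le C_p\big\|(\sum_tu_t^2)^{1/2}\big\|_p$.
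- **Van den Berg–Kesten–Reimer (BKR) [16], [17, Thm. 6].** Let $A$ be a Borel event determined by finitely many independent real variables. The probability that there are $j$ pairwise disjoint sets of coordinates, the values on each of which force $A$, is at most $\Pr[A]^j$.

## IV. Localization of Subpopulation Boolean Functions

We first define the quantity that replaces Fourier degree.

**Definition 1 (Local sums).** A function $g$ is *$T$-local* if it is a sum of functions, each depending on a set of diameter at most $T$. Equivalently, $g_S=0$ whenever $\operatorname{diam}S>T$. The squared $L^2$ distance from $f$ to the $T$-local functions is
$$W_T(f)=\sum_{\operatorname{diam}S>T}\|f_S\|_2^2 .$$

If $g$ is $T$-local, then $\Delta_tg$ depends only on $X_{B(t,T)}$. The next result shows that, for a Boolean function near such a sum, new variance cannot appear far from where earlier variance appeared.

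**Theorem 1.** *Let $f$ be Boolean. Put $\varepsilon=W_T(f)$, $a_t=\|\Delta_tf\|_2^2$ and $F_t=V\setminus B(t,2T)$. Then*
$$
\sum_t a_t\operatorname{Inf}_{F_t}(\mathbb E_tf)\le204\,\varepsilon .
$$

*Proof.* Let $g=\sum_{\operatorname{diam}S\le T}f_S$ and $h=f-g$, so that $\mathbb Eh^2=\varepsilon$. Put
$$D_t=\Delta_tg,\qquad w_t=\mathbb ED_t^2,\qquad Z_t=\Delta_t(g^2).$$
Note that $\sum_tw_t\le1$.

**Step 1: an exact identity.** We have $\mathbb E_t(g^2)=(\mathbb E_tg)^2+\sum_{s>t}\mathbb E_t(D_s^2)$. Hence
$$
Z_t=2D_t\,\mathbb E_{t-1}g+\sum_{s\ge t}\Delta_t(D_s^2).
$$
The term $\Delta_t(D_s^2)$ vanishes unless $t\in B(s,T)$. In that case it depends only on coordinates in $B(s,T)\subseteq B(t,2T)$.

Fix $t$, obtain $X'$ by resampling $F_t$, and write $\nabla u=u(X)-u(X')$. Neither $D_t$ nor the last sum changes under this resampling. Therefore
$$
\nabla Z_t=2D_t\gamma_t,\qquad\text{where }\gamma_t=\nabla\mathbb E_{t-1}g .
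$$
Only components $g_S$ with $S\cap F_t\neq\emptyset$ contribute to $\gamma_t$. These sets avoid $B(t,T)$, so $\gamma_t$ is independent of $D_t$.

The identity gives $D_t^2\gamma_t^2\le\max(Z_t(X)^2,Z_t(X')^2)$, and hence
$$
D_t^2\min(\gamma_t^2,4)\le\min(Z_t(X)^2,4D_t^2)+\min(Z_t(X')^2,4D_t^2).
$$
The two terms on the right have the same distribution, because $D_t(X)=D_t(X')$. Taking expectations,
$$
w_t\,\mathbb E\min(\gamma_t^2,4)\le2\,\mathbb E\min(Z_t^2,4D_t^2).\tag{2}
$$

**Step 2: stopping.** With $b=|h|$ we have $|g^2-1|\le b(2+b)$. If $b(2+b)\le1$, then $(2+b)^2<6$. Otherwise $\ell(b(2+b))=6b^2-(2b-1)^2$. In both cases $\ell(g^2-1)\le6h^2$.

Let $\tau$ be the stopping time of Lemma 1(1) for $g^2-1$. The two parts of that lemma give
$$
\mathbb E\sum_{t<\tau}Z_t^2\le6\varepsilon,\qquad \mathbb E\sum_{t\ge\tau}(\Delta_tf)^2\le30\varepsilon .
$$
Since $D_t=\Delta_tf-\Delta_th$, Minkowski's inequality gives
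$$\mathbb E\sum_{t\ge\tau}D_t^2\le(\sqrt{30}+1)^2\varepsilon\le42\varepsilon.$$
Summing (2) over $t$, we obtain
$$
\sum_tw_t\,\mathbb E\min(\gamma_t^2,4)\le2(6+4\cdot42)\varepsilon=348\,\varepsilon .\tag{3}
$$

**Step 3: returning to $f$.** Since $|f|\le1$,
$$|\nabla\mathbb E_{t-1}f|\le\min(|\gamma_t|,2)+|\nabla\mathbb E_{t-1}h|.$$
The last term has second moment at most $2\varepsilon$. By (3) and Minkowski's inequality,
$$
\sum_tw_t\operatorname{Inf}_{F_t}(\mathbb E_{t-1}f)\le\tfrac12\big(\sqrt{348}+\sqrt2\big)^2\varepsilon\le202\,\varepsilon .
$$
Replacing $\mathbb E_{t-1}f$ by $\mathbb E_tf$ costs at most $\varepsilon$, because a set that contains $t$ and meets $F_t$ has diameter greater than $T$. Replacing $w_t$ by $a_t=w_t+\|\Delta_th\|_2^2$ costs at most another $\varepsilon$. ∎

We now deduce the main theorem.

**Theorem 2.** *Let $f$ be Boolean, with $\varepsilon=W_T(f)$ and $\sigma^2=\operatorname{Var}f>0$.*

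1. *There are a node $v$ and a Boolean function $f^*$ of $X_{B(v,2T)}$ with $\Pr[f\ne f^*]\le11\sqrt\varepsilon$.*
2. *There are a node $v$ and a Boolean function $f^*$ of $X_{B(v,3T)}$ with $\Pr[f\ne f^*]\le205\,\varepsilon/\sigma^2$.*

*Proof.* **Part 1.** Let $\delta=\min_t\operatorname{Inf}_{F_t}(f)\le\sigma^2$ and $r_t=\sum_{s>t}a_s$. Then $r_0=\sigma^2$, $r_n=0$, and
$$\operatorname{Inf}_{F_t}(\mathbb E_tf)\ge(\delta-r_t)_+.$$
By Theorem 1,
$$
204\,\varepsilon\ge\sum_t(r_{t-1}-r_t)(\delta-r_t)_+\ge\int_0^{\sigma^2}(\delta-r)_+\,dr=\frac{\delta^2}2 .
$$
Thus $\delta\le22\sqrt\varepsilon$, and (1) applies.

**Part 2.** We have $\operatorname{Inf}_{F_t}(\mathbb E_tf)\ge\sum_{s<t,\,s\in F_t}a_s$. Theorem 1 therefore bounds the following sum over ordered pairs:
$$
\sum_{d(s,t)>2T}a_sa_t\le408\,\varepsilon .\tag{4}
$$
Since $\sum_ta_t=\sigma^2$, some $v$ satisfies $\sum_{s\in F_v}a_s\le408\varepsilon/\sigma^2$. A set not contained in $B(v,3T)$ either has diameter greater than $T$ or has its last node in $F_v$. Hence
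$$\operatorname{Inf}_{V\setminus B(v,3T)}(f)\le409\varepsilon/\sigma^2,$$
and (1) applies. ∎

Taking $T=0$, with each $X_v$ a block of bits, Part 2 recovers the block theorem of [6].

## V. Absolute Error and General Targets

Approximation in [3] is measured by $\mathbb E|f-g|$. This is a weaker hypothesis, and it gives no bound on $\mathbb Eg^2$. We first prove a localization result that uses high moments. We then show how to obtain those moments by enlarging the radius.

### A. Localization using Moments

**Theorem 3.** *Let $g$ be $T$-local and let $P$ be a monic real polynomial of degree $q\ge2$. There is a union $U$ of at most $q-1$ balls of radius $3T$ with*
$$
\operatorname{Inf}_{V\setminus U}(g)\le\big(\mathbb EP(g)^2/q!\big)^{1/q}.
$$

*Proof.* Put $D_t=\Delta_tg$ and $w_t=\mathbb ED_t^2$. Call a set of $q$ nodes *scattered* if its pairwise distances exceed $2T$. For scattered $I$, let $D_I=\prod_{t\in I}D_t$ and $w_I=\prod_{t\in I}w_t$. The factors of $D_I$ depend on disjoint balls, so $D_I$ has mean zero in each $X_t$ with $t\in I$.

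Consider $\mathbb E[D_I\,g_{R_1}\cdots g_{R_j}]$, where $j\le q$ and each $R_i$ has diameter at most $T$. It vanishes unless the $R_i$ cover $I$. Each $R_i$ contains at most one node of $I$, so covering forces $j=q$ and $I=\{t_1,\dots,t_q\}$ with $t_i\in R_i$.

In that case $R_i\subseteq B(t_i,T)$, and the expectation factors as $\prod_i\mathbb E[D_{t_i}g_{R_i}]$. The $i$-th factor is $\|g_{R_i}\|_2^2$ if $\max R_i=t_i$, and zero otherwise. Expanding into components therefore gives, for scattered $I$ and $J$,
$$
\mathbb E[D_IP(g)]=q!\,w_I,\qquad \mathbb E[D_ID_J]=w_I\mathbf 1_{I=J}.
$$
By Bessel's inequality, $\mathbb EP(g)^2\ge(q!)^2\sum_Iw_I$.

Let $\delta$ be the least total $w$-weight left uncovered by at most $q-1$ balls of radius $2T$. Choosing the nodes of a scattered set one at a time shows that $q!\sum_Iw_I\ge\delta^q$. Enlarge the optimal balls to radius $3T$ and let $U$ be their union. Every nonzero component of $g$ that meets $V\setminus U$ has its last node uncovered. Hence $\operatorname{Inf}_{V\setminus U}(g)\le\delta$. ∎

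### B. Truncation using Disjoint Occurrence

Clipping $g$ would bound its moments but could destroy its locality. The next result truncates each martingale difference by a local rule.

**Theorem 4.** *Let $|f|\le1$, let $g$ be $T$-local, and suppose $\mathbb E\ell(f-g)\le\varepsilon$, where $0<\varepsilon\le1/12$. There is a $6T$-local $\tilde g$ such that, for every integer $q\ge1$,*
$$
\mathbb E|f-\tilde g|^{2q}\le C_q\,\varepsilon\log^{2q}(1/\varepsilon).
$$

*Proof.* Put $h=f-g$, $D_t=\Delta_tg$, $k=\lceil\log_2(1/\varepsilon)\rceil$ and $K=20k+2$. Define
$$
Q_t=\sum_{s\le t,\ d(s,t)\le2T}D_s^2,\qquad \tilde D_t=D_t\mathbf 1_{Q_t\le K},\qquad \tilde g=\mathbb Ef+\sum_t(\tilde D_t-\mathbb E_{t-1}\tilde D_t).
$$
The function $\tilde D_t$ depends only on coordinates $s\le t$ in $B(t,3T)$. Hence $\tilde g$ is $6T$-local.

**Step 1: truncation is rare.** Lemma 1(1) gives $\mathbb E\min([h],1)\le2\varepsilon$. Let
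$$\Omega_0=\{[f]\le10k,\ [h]\le1\}.$$
Together with Lemma 1(2), this gives $\Pr[\Omega_0^c]\le3\varepsilon$. On $\Omega_0$ we have $[g]\le2[f]+2[h]\le K$, so $\tilde D_t=D_t$ for every $t$.

**Step 2: moments of the truncated sum.** Take independent uniform variables $\theta_t\in[0,1]$, independent of $X$. Let
$$A_t=\{\theta_t<D_t^2/(2K)\},\qquad A=\bigcup_tA_t.$$
On $\Omega_0$ we have $\Pr[A\mid X]\le1/2$. Thus $\Pr[A]\le1/2+3\varepsilon\le3/4$.

Call $t$ *selected* if $A_t$ occurs and no $A_s$ occurs with $s<t$ and $d(s,t)\le2T$. Let $Y$ be the number of selected nodes. For each selected $t$, the values of $\theta_t$ and $X_{B(t,T)}$ force $A$. Selected nodes are more than $2T$ apart, so these sets of coordinates are disjoint. The BKR inequality gives $\Pr[Y\ge j]\le(3/4)^j$. Hence $\|Y\|_m\le Cm$ for all $m\ge1$.

If $Q_t\le K$, then
$$
\Pr[t\text{ is selected}\mid X]\ge\frac{D_t^2}{2K}\Big(1-\frac{Q_t}{2K}\Big)\ge\frac{D_t^2}{4K}.
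$$
It follows that $\sum_t\tilde D_t^2\le4K\,\mathbb E[Y\mid X]$. By Jensen's inequality,
$$
\Big\|\sum_t\tilde D_t^2\Big\|_m\le CKm .\tag{5}
$$

**Step 3: the error.** Let $u_t=\Delta_tf-\tilde D_t$ and $M=\sum_tu_t^2$. By (5) and Lemma 1(2), $\|M\|_m\le CKm$. On $\Omega_0$ we have $M=[h]\le1$. Hölder's inequality and the bound $\varepsilon^{-1/k}\le2$ now give
$$
\mathbb EM^q\le2\varepsilon+\|M\|_{qk}^q(3\varepsilon)^{1-1/k}\le C_q\,\varepsilon k^{2q}.
$$
The function $f-\tilde g$ has mean zero and martingale differences $u_t-\mathbb E_{t-1}u_t$. The inequalities of Burkholder and Stein give $\mathbb E|f-\tilde g|^{2q}\le C_q\mathbb EM^q$. ∎

Combining the last two results covers both finite-valued targets and bounded scores.

**Theorem 5.** *Assume the hypotheses of Theorem 4 and let $q\ge2$. Each of the following holds for some union $U$ of at most $q-1$ balls of radius $18T$.*

1. *If $f$ takes at most $q$ values, then $\operatorname{Inf}_{V\setminus U}(f)\le C_q\,\varepsilon^{1/q}\log^2(1/\varepsilon)$.*
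2. *If $\varepsilon$ is below a positive constant depending only on $q$, then $\operatorname{Inf}_{V\setminus U}(f)\le3/q$.*

*Proof.* We apply Theorem 3 to $\tilde g$ and use
$$\operatorname{Inf}_F(f)^{1/2}\le\operatorname{Inf}_F(\tilde g)^{1/2}+\|f-\tilde g\|_2.$$

**Part 1.** Choose a monic $P$ with $q$ roots in $[-1,1]$ that include the values of $f$. Then
$$|P(\tilde g)|\le|f-\tilde g|\,(2+|f-\tilde g|)^{q-1}.$$
Theorem 4 gives $\mathbb EP(\tilde g)^2\le C_q\varepsilon\log^{2q}(1/\varepsilon)$ and $\|f-\tilde g\|_2^2\le C\varepsilon\log^2(1/\varepsilon)$, and the claim follows.

**Part 2.** Take $P(y)=y^q$ and put $\eta=\|f-\tilde g\|_{2q}$. Since $(q!)^{1/q}\ge q/e$,
$$\operatorname{Inf}_{V\setminus U}(f)^{1/2}\le(1+\eta)\sqrt{e/q}+\eta.$$
By Theorem 4, this is at most $\sqrt{3/q}$ once $\varepsilon$ is small in terms of $q$. ∎

## VI. Application to Fair Graph Learning

As in [3], let $f$ indicate whether the node set encoded by $X$ is a protected subpopulation.

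**Definition 2 (Pooled GNN).** A *pooled GNN of depth $L$* outputs $g=\sum_vg_v(X_{B(v,L)})$, where the $g_v$ are arbitrary real functions.

This includes $L$ message-passing layers of any width, with any aggregation and with node identifiers, followed by sum or mean pooling and an affine output layer. We measure the error of the real output $g$. Some such condition is needed, since the *sign* of a pooled GNN of depth zero already computes majority.

**Theorem 6.** *Let $f$ be a nonconstant Boolean function and let $g$ be a pooled GNN of depth $L$.*

1. *If $\mathbb E(f-g)^2\le\varepsilon$, one node computes $f$ at depth $4L$ with error probability at most $11\sqrt\varepsilon$. At depth $6L$, one node achieves error probability at most $205\,\varepsilon/\operatorname{Var}f$.*
2. *If $\mathbb E|f-g|\le\varepsilon$ with $0<\varepsilon\le1/24$, one node computes $f$ at depth $36L$ with error probability at most $C\sqrt\varepsilon\log^2(1/\varepsilon)$.*
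3. *If $f=g$, one node computes $f$ exactly at depth $3L$.*

*Proof.* The function $g$ is $2L$-local. Part 1 follows from Theorem 2. Part 2 follows from Theorem 5(1) with $q=2$, together with (1).

For Part 3, take an inclusion-maximal $S$ with $f_S\ne0$. It lies in some ball $B(v,L)$. Suppose $f$ depends on a node $j\notin B(v,3L)$. Choose inputs $x,x'$ that differ only at $j$ and satisfy $f(x)-f(x')=2$.

Since $d(j,S)>2L$, every nonzero component containing $j$ avoids $S$. The difference therefore remains 2 when $x_S$ is changed in both inputs. So $f$ becomes the constant 1 when the coordinates outside $S$ are fixed according to $x$. By maximality, the $S$-component of this restriction is $f_S\ne0$, a contradiction. ∎

Fourier degree alone cannot force an absolute constant error: the AND of $n$ uniform bits has degree $n$ and is $2^{-n}$-close to a constant. The next result gives such a bound from the way variance is shared among the nodes. The *Shapley effect* of $v$ is
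$$\operatorname{Sh}_v=\sum_{S\ni v}\frac{\|f_S\|_2^2}{|S|},$$
and these effects sum to $\operatorname{Var}f$ [18].

**Theorem 7.** *For every Boolean $f$ and every pooled GNN $g$ of depth $L$,*
$$
\mathbb E(f-g)^2\ge\frac1{410}\sum_{d(u,v)>4L}\operatorname{Sh}_u\operatorname{Sh}_v .
$$

*Proof.* Let $T=2L$ and $\varepsilon=W_T(f)\le\mathbb E(f-g)^2$. The sum equals
$$
\sum_{S,S'\ne\emptyset}\|f_S\|_2^2\,\|f_{S'}\|_2^2\ \Pr[d(u,v)>2T],
$$
where $u\in S$ and $v\in S'$ are independent and uniform.

Pairs in which some set has diameter greater than $T$ contribute at most $2\varepsilon$. Among the remaining pairs, those that intersect contribute zero. For disjoint $S,S'$, their last nodes under a uniformly random numbering of $V$ are independent and uniform. Averaging (4) over all numberings therefore bounds their contribution by $408\varepsilon$. ∎

Suppose the protected family treats individuals alike, in the sense that $f$ and the law of $X$ are invariant under a transitive permutation group. The group need not preserve the graph. Then $\operatorname{Sh}_v=\operatorname{Var}f/n$ for every $v$. If a fraction $\beta$ of the ordered pairs of nodes are more than $4L$ apart, every pooled GNN of depth $L$ has mean squared error at least $\beta(\operatorname{Var}f)^2/410$. The bound does not depend on the width of the network or the degrees of the graph.

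## VII. Extremal Examples

**The radius $2T$ in Theorem 2(1).** Fix an integer $T\ge1$. In $\{-1,1\}^{10}$, choose disjoint two-dimensional subcubes, one for each of the 45 pairs of free coordinates. A greedy choice works: each direction has 256 translates, and earlier choices meet at most $44\cdot4$ of them. Add singletons to obtain a partition into cells $\Gamma$, and define, on uniform bits,
$$f(x,y)=\sum_\Gamma y_\Gamma\mathbf 1_{x\in\Gamma}.$$

Join the $x$-nodes into a clique, and join $y_\Gamma$ to the coordinates fixed in $\Gamma$. Then replace every edge by a path of length $T$. Each summand depends on a clique of the original graph, so $W_T(f)=0$.

Any node $z$ lies on the path replacing some edge $uv$. Choose a two-dimensional cell $\Gamma$ in which every $x$-node among $u,v$ is free. In the original graph, $y_\Gamma$ is distinct from and nonadjacent to both $u$ and $v$. Hence $d(z,y_\Gamma)\ge2T$. Flipping $y_\Gamma$ changes $f$ with probability $2^{-8}$. So every function of a ball of radius less than $2T$ differs from $f$ with probability at least $2^{-9}$.

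**The rates in Theorem 2.** We follow the example of [6]. Let $f$ be the $\pm1$-valued OR of two Bernoulli($p$) bits, where $p\le1/2$. Place the bits more than $T$ apart, and too far apart to lie in one ball of the permitted radius. Then
$$\varepsilon=4p^2(1-p)^2,\qquad \varepsilon/\sigma^2=p/(2-p).$$
A function that ignores one bit errs with probability at least $p(1-p)$. This equals $\sqrt\varepsilon/2$ and is at least $\varepsilon/(2\sigma^2)$. Both rates are therefore optimal up to constants, even if a larger fixed radius is allowed.

**The parameters in Theorem 5.** Place all the bits below far apart.

- The average of $q-1$ uniform signs takes $q$ values and needs $q-1$ balls.
- For Bernoulli($p$) bits, $\min(\xi_1+\dots+\xi_q,q-1)/(q-1)$ is within loss $p^q$ of a linear function. Each bit has influence of order $p$ for fixed $q$, so the exponent $1/q$ is optimal.
- The average of $2q$ uniform signs has influence at least $1/(4q)$ outside any $q-1$ balls, so the order $1/q$ in Part 2 is optimal.

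**The depth $3L$ in Theorem 6(3).** On a cycle of length $8L$, place four signs $x_1,\dots,x_4$ at spacing $2L$. The function
$$\tfrac12(x_1x_2+x_2x_3+x_3x_4-x_4x_1)$$
is Boolean and is a pooled GNN of depth $L$. It depends on all four signs, and every node is at distance at least $3L$ from one of them.

## VIII. Conclusion

A Boolean function close to a sum of local functions is close to a single local function. This holds on every graph and under every product distribution, with optimal radius and exponent. For subpopulation recognition, pooling with an accurate affine output therefore saves only a constant factor in depth.

Three quantitative points remain open. The least radius giving the rate $\varepsilon/\operatorname{Var}f$ lies between $2T$ and $3T$. The least depth for approximate simulation of a pooled GNN lies between $3L$ and $4L$. We have not optimized the radius or the logarithmic factors in Theorem 5.
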